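# Square-root limits on aperture coding for planar array imaging

Claude

*Autonomous unpublished manuscript*

## I. Aperture codes and the limits of bandwidth

We ask how few aperture codes a planar array needs to image a scene at a fixed, known range when the number of frequencies is unlimited. Srinivasa, Davenport and Romberg [1] modeled this acquisition as sketching with a repeated block diagonal matrix. They showed that $d_0$ Gaussian codes preserve the row space, where $d_0$ is the largest number of dimensions that one frequency adds to its predecessors. The first frequency contributes its whole rank. Hence, for a fixed ratio $B$ of highest to lowest frequency, this guarantee is at best proportional to the number $r$ of resolvable pixels. The simulations in [1, 2] do much better, and counting equations at $k$ frequencies demands only $r/k$ codes.

The closest earlier lower bound we know is from tomography. Reading one element at all frequencies gives one projection of the scene. Logan [3] showed that $l$ projections determine a scene on the unit disc up to spatial frequency about $l$ and no further. The unseen scenes are called *ghosts* [4]. A code, however, can mix every projection direction in the array. Degree-of-freedom counts, in the spirit of [5, 6], suggest a limit of order $\sqrt r$ at finite precision, but do not address the exact row space studied in [1]. Sufficient conditions for stable wideband imaging with sparse arrays are given in [7].

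We prove that the trade-off stops near $\sqrt r$ in both senses, for fixed $B$. On a centered $M\times M$ Nyquist grid, $o(\sqrt r/\log\log M)$ Gaussian codes leave a row space error that is nearly as large as possible, with any number of frequencies and in exact arithmetic. On a slightly shifted grid, the same holds for every set of $o(\sqrt r/\log M)$ codes. For stable imaging of complex scenes with a circular aperture and field of view, we find the sharp threshold
$$4\sqrt r\,\max\{1,\,1/\log B\},$$
and attain it with explicit codes on concentric rings. In particular, widening the band beyond the ratio $e$ saves no further codes to leading order.

## II. Problem formulation

We use the constant-range Fourier model of [1, 2] without discretizing the scene. Logarithms are natural. A scene is a complex function $x\in L^2(\mathbb D)$ on the closed unit disc, with
$$\hat x(\xi)=\frac1{2\pi}\int x(\tau)e^{-\mathrm i\xi\cdot\tau}\,d\tau .$$
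An array is a set $\mathcal P\subset\mathbb D$ of $m$ points. At frequency $\omega$ it outputs $A_\omega x=(\hat x(\omega p))_{p\in\mathcal P}$. The frequencies $\omega_1,\dots,\omega_k$ lie in the band $[N/B,N]$, where $B>1$. The codes are the rows of $\phi\in\mathbb C^{l\times m}$. We write $A$ for the stack of the $A_{\omega_i}$ and $Y=\Phi A$ for the stack of the $\phi A_{\omega_i}$. The error studied in [1] is
$$\|(I-P_{Y^*})A^*\|=\sup\{\|Ax\|:\ Yx=0,\ \|x\|=1\}.$$
We call $x$ a *ghost* if $\phi A_\omega x=0$ for every $\omega>0$, inside or outside the band.

A *grid* is an array
$$\mathcal P=\{u+(\alpha,\beta)/M:\ \alpha,\beta\in\mathbb Z+\tfrac12,\ |\alpha|,|\beta|<M/2\},$$
where $M\ge16$ is even, $|u|\le 1/(2M)$, and the Nyquist condition $N\le\pi M$ holds. It is *centered* if $u=0$. A grid resolves $r\approx N^2/(4\pi)$ pixels. A filled circular aperture resolves $r\approx N^2/4$ pixels and sees the energy
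$$\|x\|_N^2=\int_{|\xi|\le N}|\hat x(\xi)|^2\,d\xi .$$
These space–bandwidth products serve only to interpret the results, which are stated in terms of $N$.

The proofs use circular harmonics. The Hankel transform $\mathcal H_ng(\rho)=\int_0^\infty J_n(\rho t)g(t)\,t\,dt$ is unitary on $L^2(t\,dt)$. In polar coordinates,
$$x=\frac1{\sqrt{2\pi}}\sum_n \mathrm i^n g_n(t)e^{\mathrm in\theta},\qquad \hat x=\frac1{\sqrt{2\pi}}\sum_n F_n(\rho)e^{\mathrm in\theta},\qquad F_n=\mathcal H_ng_n, \tag{1}$$
and $\|x\|^2=\sum_n\|g_n\|^2$. Kapteyn's inequality [8, §8.7] gives, for each $\eta>0$, a constant $c_\eta>0$ such that
$$|J_n(z)|\le e^{-c_\eta|n|}\qquad\text{for }0\le z\le e^{-\eta}|n|. \tag{2}$$

## III. Main results

The first result assumes no noise and places no limit on the precision of the reconstruction.

**Theorem 1.** *Let $\mathcal P$ be a grid, and assume one of the following.*

*(a) The grid is centered, $\phi$ has independent real standard Gaussian entries, and $\lambda=\log\log M$.*

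*(b) All distinct $p,p'\in\mathcal P$ satisfy $|\det(p,p')|\ge\delta>0$, the matrix $\phi$ is arbitrary, and $\lambda=\log(1/\delta)$.*

*There are absolute constants $c,C>0$ with the following property. Suppose $\gamma=\sqrt{B\lambda l/N}\le c$. Then, always in case (b) and with probability at least $1-2e^{-l}$ in case (a), there is a unit-norm ghost $x$ such that*
$$\|(I-P_{Y^*})A^*\|^2\ \ge\ \|Ax\|^2\ \ge\ (1-C\gamma)\,\|A\|^2$$
*for every $k$ and every choice of frequencies in the band.*

Condition (b) holds with $\delta=1/(16M^4)$ after the small shift $u=(D^{-1},D^{-2})/M$, where $D=4M$. Indeed,
$$M^2\det(p,p')=(\alpha\beta'-\alpha'\beta)+(\beta'-\beta)/D+(\alpha-\alpha')/D^2 .$$
The first term lies in $\frac12\mathbb Z$, and the two differences are integers of modulus less than $M$. The first nonzero term therefore dominates, and the sum has modulus at least $D^{-2}$.

For fixed $B$, the Gaussian bound is tight up to the factor $\log\log M$.

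**Proposition 2.** *Fix $B$ and let $N$ be large. For $l=\lceil3N\rceil$ Gaussian codes on a centered grid, almost surely some finite set of frequencies in the band gives $\|(I-P_{Y^*})A^*\|\le2Ne^{-N}\|A\|$.*

Proposition 2 relies on analytic continuation. If we require stability instead, we can identify the constant. Call $\phi$ *normalized* if each row has $\ell^1$ norm at most one, and put
$$l_*=2N\max\{1,\,1/\log B\}.$$

**Theorem 3.** *Fix $B>1$ and $0<\epsilon<1$. There is $c>0$ such that the following hold for all large $N$.*

*(a) If $l\le(1-\epsilon)l_*$, then for every array in $\mathbb D$ and every normalized $\phi$, some unit-norm scene satisfies*
$$\|x\|_N\ge1-e^{-cN}\qquad\text{and}\qquad\|\phi A_\omega x\|_\infty\le e^{-cN}\quad\text{for all }\omega\in[N/B,N].$$

*(b) There are an array of $O(N\log N)$ elements on concentric rings, $l\le(1+\epsilon)l_*$ normalized complex codes, and $k=\lceil N\rceil$ frequencies in the band such that every scene satisfies*
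$$\|x\|_N\le N^2\|Yx\|_\infty+e^{-cN}\|x\|.$$

Thus the best possible noise amplification falls from exponential to polynomial at $l_*$. For an octave, the band used in [1], we have $l_*\approx2.89N$. Dividing $r$ by the time–bandwidth product $N(1-1/B)/\pi$ of one output would predict only $1.57N$.

These results concern the worst scene, so they do not conflict with good reconstructions of particular images. We do not know whether the factor $\lambda$ in Theorem 1 can be removed, or whether part (b) extends to an exactly centered grid.

## IV. Ghosts of a coded grid

We look for a ghost near one of the unit-norm patterns $z_n=\mathrm i^ne^{\mathrm in\theta}/\sqrt\pi$, which are constant along rays. Shrinking a ghost gives another ghost, so in a suitable basis the ghost equations form a triangular Toeplitz system. The following lemma handles all of its infinitely many equations at once. It uses a determinant comparison of the kind familiar from linear prediction [9]. Constants in this section are absolute.

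**Lemma 4.** *Let $\Psi_0,\Psi_1,\ldots\in\mathbb C^{l\times H}$, with $\Psi_0$ of rank $l$ and $\Sigma=\sum_i\Psi_i\Psi_i^*$ finite. Let $\mathcal K$ be the space of square-summable sequences $w_0,w_1,\ldots\in\mathbb C^H$ such that $\sum_{i\le s}\Psi_{s-i}w_i=0$ for all $s\ge0$. If $\zeta_1,\dots,\zeta_H$ are the standard unit sequences supported at index $0$, then*
$$\sum_{n}\operatorname{dist}(\zeta_n,\mathcal K)^2\le l+\log\frac{\det\Sigma}{\det\Psi_0\Psi_0^*}. \tag{3}$$

*Proof.* Let $T_s$ be the block lower triangular matrix of equations $0,\dots,s$. It has full row rank, and
$$T_s=\begin{bmatrix}\Psi_0&0\\V&T_{s-1}\end{bmatrix},$$
where $V$ stacks $\Psi_1,\dots,\Psi_s$. Put $D_s=\det T_sT_s^*$, and let $\Pi$ be the orthogonal projection onto $\ker\Psi_0$.

Subtracting combinations of the first block row replaces $V$ by $V\Pi$. This changes neither $D_s$ nor the row space, and makes the first block row orthogonal to the others. With $G=V\Pi V^*+T_{s-1}T_{s-1}^*$, we get $D_s=D_0\det G$. The projection $P_s$ onto the range of $T_s^*$ satisfies
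$$\sum_n\|P_s\zeta_n\|^2=l+\operatorname{tr}(G^{-1}V\Pi V^*)=l+\operatorname{tr}(I-G^{-1}T_{s-1}T_{s-1}^*)\le l+\log\frac{D_s}{D_0D_{s-1}}.$$
The last step applies $1-a\le-\log a$ to each eigenvalue.

The leading principal block of $T_sT_s^*$ is $T_{s-1}T_{s-1}^*$, and the remaining diagonal block is at most $\Sigma$. Fischer's determinant inequality gives $D_s\le D_{s-1}\det\Sigma$. Finally, the ranges of the $T_s^*$, padded with zeros, increase to a dense subspace of $\mathcal K^\perp$. Let $s\to\infty$. ∎

*Proof of Theorem 1.* Put $\nu=\lceil\sqrt{\lambda lN/B}\,\rceil$. Since $\sqrt{\lambda lN/B}=\lambda l/\gamma=\gamma N/B$, for small $c$ we have
$$\lambda l/\nu\le\gamma,\qquad B\nu/N\le2\gamma\le1. \tag{4}$$
Here $\lambda\ge1$ in both cases; for (b) this follows from the bound $m\le\pi/\delta$ in Step 3. We use scenes whose harmonics lie in $\{\nu,\nu+2,\dots,\nu+2H-2\}$, with $H\ge\nu$ chosen below.

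*Step 1: the Toeplitz system.* Let $\mathcal G=L^2((0,1),t\,dt)$, with functions extended by zero. For $0<v\le1$, the maps $S_vg(t)=v^{-1}g(t/v)$ are commuting isometries of $\mathcal G$, and
$$(\mathcal H_ng)(v\rho)=v^{-1}(\mathcal H_nS_vg)(\rho).$$
The Bessel identity $J_n(z)+J_{n+2}(z)=2(n+1)\int_0^1J_n(vz)v^{n+1}dv$ then gives
$$\mathcal H_{n+2}=\mathcal H_nW_n,\qquad W_n=-I+2(n+1)\int_0^1v^nS_v\,dv .$$
Each $W_n$ is an isometry of $\mathcal G$, because Hankel transforms are unitary.

The Laguerre functions $e_i(t)=\sqrt2\,L_i(-2\log t)$, $i\ge0$, form an orthonormal basis of $\mathcal G$. The identity $L_{i+1}(u)=L_i(u)-\int_0^uL_i$ says that $-W_0e_i=e_{i+1}$. Every $S_v$ and $W_n$ commutes with this shift, so it is lower triangular Toeplitz in this basis. The diagonal entry of $S_v$ is $\langle S_ve_0,e_0\rangle=v$, and that of $W_n$ is therefore $n/(n+2)$.

Put $U_n=W_\nu W_{\nu+2}\cdots W_{n-2}$, with $U_\nu=I$. This isometry has diagonal entry $\nu/n$, and $\mathcal H_n=\mathcal H_\nu U_n$. Writing $\theta_p$ for the polar angle of $p$, we obtain from (1)
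$$(\phi A_\omega x)_j=\frac1{\sqrt{2\pi}}\,\mathcal H_\nu\Big[\sum_n\Gamma_{jn}g_n\Big](\omega),\qquad\Gamma_{jn}=\sum_p\frac{\phi_{jp}e^{\mathrm in\theta_p}}{|p|}\,S_{|p|}U_n .$$
So $x$ is a ghost whenever $\sum_n\Gamma_{jn}g_n=0$ for all $j$.

In Laguerre coordinates these are the equations of Lemma 4, with $(\Psi_i)_{jn}=\langle\Gamma_{jn}e_0,e_i\rangle$. The unit sequences in that lemma correspond to the patterns $z_n$. If $E$ is the $m\times H$ matrix $(e^{\mathrm in\theta_p})$, then
$$\Psi_0=\phi E\operatorname{diag}(\nu/n),\qquad\Sigma_{jj}=\sum_n\|\Gamma_{jn}e_0\|^2 .$$
We next show that the right side of (3) is at most $C\lambda l$. In both cases we use Hadamard's inequality $\det\Sigma\le\prod_j\Sigma_{jj}$.

*Step 2: Gaussian codes.* Take $H=\nu$, so that $\nu/n\ge1/3$. The $\Sigma_{jj}$ are independent, with mean $\nu\sum_p|p|^{-2}\le C\nu m\log M$. By Markov's inequality, with probability at least $1-e^{-l}$,
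$$\det\Sigma\le(C\nu m\log M)^l. \tag{5}$$

We bound $\|E\|$ by Gallagher's large sieve argument [10]. Split the circle into $\nu$ equal arcs $I$. Each corresponding sector contains at most $C(M^2/\nu+M)\le C'm/\nu$ grid points, since $\nu\le N\le\pi M$. For $f=\sum_na_ne^{\mathrm in\theta}$,
$$\max_I|f|^2\le|I|^{-1}\int_I|f|^2+2\int_I|ff'|,\qquad\|f'\|_2\le3\nu\|f\|_2 .$$
Summing over the arcs gives $\|E\|^2\le Cm$.

Now $\det(\phi EE^*\phi^*)=\prod_jd_j^2$, where $d_j$ is the distance of row $j$ of $\phi E$ from the span of the earlier rows. Conditionally on those rows, $d_j^2$ is a nonnegative combination of squared standard Gaussians. Its total weight is at least
$$\|E\|_F^2-l\|E\|^2\ge m\nu-Clm\ge m\nu/2,$$
by (4). The function $a^{-1/4}$ is convex, and $\mathbb E|g|^{-1/2}$ is finite for a standard Gaussian $g$. Hence the conditional mean of $d_j^{-1/2}$ is at most $C(m\nu)^{-1/4}$. Markov's inequality for $\prod_jd_j^{-1/2}$ gives
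$$\det\Psi_0\Psi_0^*\ge9^{-l}\prod_jd_j^2\ge(m\nu/C)^l$$
with probability at least $1-e^{-l}$. Together with (5), this bounds (3) by $Cl\log\log M$.

*Step 3: arbitrary codes.* We may assume that $\phi\ne0$ has orthonormal rows, since this can only reduce their number. The hypothesis gives $|p|\ge\delta$ and $|\sin(\theta_p-\theta_{p'})|\ge\delta$, and hence $m\le\pi/\delta$.

Take $H=\max\{\nu,\lceil2m/\delta\rceil\}$. The diagonal entries of $EE^*$ equal $H$. Its other entries are geometric sums of modulus at most $1/\delta$. Therefore $EE^*\succeq(H/2)I$. Also $\nu/n\ge\nu/(3H)\ge\delta^2/24$. It follows that
$$\Psi_0\Psi_0^*\succeq\frac{\delta^4H}{C}\,I,\qquad\Sigma_{jj}\le H\Big(\sum_p\frac{|\phi_{jp}|}{\delta}\Big)^2\le\frac{\pi H}{\delta^3}.$$
This bounds (3) by $Cl\log(1/\delta)$.

In both cases, averaging over the $\nu$ lowest harmonics and using (4) gives an index $n<3\nu$ and a ghost $x$ with
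$$\|x-z_n\|^2\le C\gamma. \tag{6}$$

*Step 4: the full array sees this ghost.* Extend the grid to an infinite lattice. For $\omega\le\pi M$, Parseval's identity shows that $f\mapsto(\omega/M)(\hat f(\omega p))_p$, taken over that lattice, is an isometry on $L^2(\mathbb D)$. Let $Q_\omega$ be its part outside $\mathcal P$. Then
$$\|A_\omega f\|^2=(M/\omega)^2\big(\|f\|^2-\|Q_\omega f\|^2\big). \tag{7}$$
Lattice points outside $\mathcal P$ have $|p|\ge1/2$. Thus $\|Q_\omega f\|\le2\|\nabla f\|/\omega$ for Lipschitz $f$ vanishing on the boundary of $\mathbb D$.

For $1\le n\le\omega$, put $a=\sqrt{n/\omega}$ and $f=z_n\min\{t/a,\,1,\,(1-t)/a^2\}$. Direct integration gives $\|z_n-f\|\le2a$ and $\|\nabla f\|\le2n/a$. Hence
$$\|Q_\omega z_n\|\le6\sqrt{n/\omega}, \tag{8}$$
and this is trivial for $n>\omega$.

By (4), (6) and (8), $\|Q_\omega x\|^2\le C\gamma\|x\|^2$ throughout the band. Summing (7) over the frequencies gives
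$$\|A\|^2\le\sum_i(M/\omega_i)^2,\qquad\|Ax\|^2\ge(1-C\gamma)\|x\|^2\sum_i(M/\omega_i)^2 .$$
Normalizing $x$ completes the proof. ∎

*Proof of Proposition 2.* Suppose the outputs of $x$ vanish on a dense subset of the band. Then their Taylor coefficients at $\omega=0$ vanish, so $x$ is orthogonal to every form $\sum_p\phi_{jp}(p\cdot\tau)^n$.

A positive proportion of pairs of odd integers are coprime, so the grid has at least $M^2/C\ge l$ distinct directions. For $n<l$, the powers $(p\cdot\tau)^n$ therefore span all forms of degree $n$. Almost surely, so do their $l$ Gaussian combinations. Thus, along increasing frequency sets with dense union, the closure of the union of the row spaces contains all polynomials of degree less than $l$.

Each row $e^{\mathrm i\omega p\cdot\tau}/(2\pi)$ of $A$ is within $\frac12(N/\sqrt2)^l/l!\le\frac12e^{-N}$ of such a polynomial. The possible rows form a compact set, so at some finite stage all of them are within $e^{-N}$ of the range of $Y^*$. The error is then at most $\sqrt{km}\,e^{-N}$. By (7) and (8), $\|A\|\ge\|Az_1\|\ge\sqrt{km}/(2N)$ when $N\ge48B$. ∎

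## V. A lower bound for stable imaging

We compare dimensions, as in Landau's density arguments [11], but only among scenes that vary slowly in log-radius. Whatever the code, their outputs vary equally slowly in log-frequency.

*Proof of Theorem 3(a).* Put $b=\log B$. The ratio $(1-e^{-a})/\min\{a,b\}$ tends to $1$ as $a\to0$ and to $1/b$ as $a\to\infty$. We can therefore fix $a>0$ with
$$1-e^{-a}>(1-\epsilon)\max\{1,1/b\}\min\{a,b\}. \tag{9}$$
Let $\eta>0$ be small in terms of $a,b,\epsilon$. Put $\Lambda=\eta^2N$ and $q=\lfloor\eta^5N\rfloor$.

*Step 1: a space of scenes.* For $\eta N\le|n|\le N$, define the possibly empty interval
$$I_n=\big[\log(|n|/N)+\eta,\ \min\{0,\log(|n|/N)+a\}\big].$$
Take the $(2q+2)$-fold convolution of the indicator of $[0,\pi/\Lambda]$. Let $\mathcal S_n$ be the span of those of its translates by multiples of $\pi/\Lambda$ that are supported in $I_n$. Then $\dim\mathcal S_n\ge\Lambda|I_n|/\pi-2q-3$.

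For $f\in\mathcal S_n$, the function $|\kappa|^{2q+2}|\hat f(\kappa)|$ has period $2\Lambda$. Folding Plancherel's integral onto $[-\Lambda,\Lambda]$ gives
$$\|f^{(i)}\|^2\le\Lambda^{2i}\Big(1+2\sum_{h\ge1}(2h-1)^{-2}\Big)\|f\|^2\le4\Lambda^{2i}\|f\|^2,\qquad i\le2q. \tag{10}$$
Let $X$ consist of the scenes
$$x(e^s,\theta)=(2\pi)^{-1/2}e^{-s}\sum_nf_n(s)e^{\mathrm in\theta},\qquad f_n\in\mathcal S_n .$$
They satisfy $\|x\|^2=\sum_n\|f_n\|^2$. Since $\int_0^1\min\{a,\log(1/t)\}\,dt=1-e^{-a}$,
$$\dim X\ge\frac{2N\Lambda}{\pi}\big(1-e^{-a}-O(\eta)\big). \tag{11}$$

*Step 2: these scenes are visible.* The $q$-th power of the Laplacian replaces $f_n$ by
$$e^{-2qs}\prod_{i=0}^{q-1}\big((\partial_s-2i-1)^2-n^2\big)f_n .$$
Expand the product and apply (10). Since $\Lambda+2q\le2\eta|n|$, the product applied to $f_n$ has norm at most $2n^{2q}(1+4\eta^2)^q\|f_n\|$. On $I_n$ we have $e^{-s}\le e^{-\eta}N/|n|$. Therefore $\|\Delta^qx\|\le2N^{2q}e^{-\eta q}\|x\|$, and Plancherel's theorem gives
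$$\|x\|_N^2\ge(1-4e^{-2\eta q})\|x\|^2\qquad\text{for all }x\in X. \tag{12}$$

*Step 3: suppressing the outputs.* For $x\in X$, put $y_j(u)=(\phi A_{Ne^u}x)_j$. The band corresponds to $u\in[-b,0]$.

If $u\le-a-\eta$, then $Ne^u|p|t\le e^{-\eta}|n|$ for every radius $t$ in the support of harmonic $n$. By (1) and (2), $y_j(u)$ is then exponentially small in $N$ relative to $\|x\|$. It remains to treat $[-b',0]$, where $b'=\min\{b,a+\eta\}$.

Differentiating $\hat x(e^u\xi)$ in $u$ has the same effect as replacing each $f_n$ by $-(\partial_s+1)f_n$. Every scene satisfies $|\hat x|\le\|x\|$. So (10) and the normalization of $\phi$ give
$$|y_j^{(i)}|\le2(\Lambda+1)^i\|x\|,\qquad i\le q.$$
Let $\chi$ be the convolution of the indicator of $[-b'-\eta/2,\eta/2]$ with $q+1$ centered uniform densities of width $\eta/(q+1)$. It equals one on $[-b',0]$ and is supported in $[-b'-\eta,\eta]$. Also $|\chi^{(i)}|\le(2(q+1)/\eta)^i\le(4\eta^2\Lambda)^i$ for $i\le q$. Leibniz's rule gives
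$$|(\chi y_j)^{(q)}|\le2(e^\eta\Lambda)^q\|x\|. \tag{13}$$

Expand each $\chi y_j$ in a Fourier series on $[-b'-\eta,\eta]$. Require the coefficients at all angular frequencies $|\kappa|\le e^{2\eta}\Lambda$ to vanish. This imposes at most
$$\frac{l\Lambda}{\pi}\big(\min\{a,b\}+O(\eta)\big)$$
linear conditions. By (9) and (11), this is less than $\dim X$ for small $\eta$, so some unit-norm $x\in X$ satisfies them all.

By (13), each remaining coefficient has modulus at most $2(e^\eta\Lambda/|\kappa|)^q$. These bounds sum to $O(Ne^{-\eta q})$. The outputs are thus exponentially small on the whole band, and (12) completes the proof. ∎

## VI. Ring codes that attain the threshold

A ring with a linear phase progression reads one circular harmonic, as in concentric circular array design [12]. Across the band it reads that harmonic on an interval of length $\log B$ in $\log\rho$. Harmonic $n$ matters on an interval of length about $\log(N/|n|)$, and these lengths sum to about $2N$. We pack the intervals into codes by McNaughton's wrap-around scheduling rule [13], and show that the interference between rings can be removed in three rounds.

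*Proof of Theorem 3(b).* Put $b=\log B$ and $\eta=b/K$, where $K$ is a large integer depending on $B$ and $\epsilon$. Constants $C,c$ may depend on $B$ and $K$. Call a quantity *negligible* if its modulus is at most $Ce^{-cN}\|x\|$.

*Step 1: rings and cells.* By (2), the sum of $\max_{[0,N]}|F_n|$ over $|n|\ge e^\eta N$ is negligible. Call a harmonic *high* if $\eta N\le|n|<e^\eta N$, and *low* if $|n|<\eta N$. Put
$$\rho_n=\begin{cases}e^{-\eta}|n|&n\text{ high},\\(|n|+1)/20&n\text{ low},\end{cases}\qquad\ell_n=\big\lceil\eta^{-1}\log(N/\rho_n)\big\rceil\ge1 .$$

The ring $(n,d)$ consists of $R=\lceil4N\rceil$ equally spaced elements at radius $e^{-d\eta}$, with weights $e^{-\mathrm in\theta}/R$. Its output is $(2\pi)^{-1/2}F_n(\omega e^{-d\eta})$ plus aliased harmonics of order at least $2N$, which are negligible.

Fix $v\in[0,\eta]$. All bounds below are uniform in $v$. *Slot* $t\in\{0,\dots,K-1\}$ is the frequency $Ne^{-t\eta-v}$. *Cell* $(n,a)$ is the number $F_n(Ne^{-a\eta-v})$. Thus ring $(n,d)$ reads cell $(n,d+t)$ in slot $t$. As $v$ varies, the cells with $0\le a<\ell_n$ cover $[\rho_n,N]$. For high $n$, the cells with $a\ge\ell_n$ are negligible by (2).

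*Step 2: the codes.* Give each low harmonic $\lceil\ell_n/K\rceil$ codes, consisting of the single rings $(n,0),(n,K),(n,2K),\ldots$. This uses $O_B(N\eta\log(1/\eta))$ codes.

There are $h\le2e^\eta N+2$ high harmonics. Since $\sum_{1\le n\le N}\log(N/n)\le N$, they satisfy $\sum\ell_n\le2h+2N/\eta$. Allocate them
$$l'=\max\Big\{h,\ \Big\lceil K^{-1}\sum\ell_n\Big\rceil\Big\}\le l_*+O_B(\eta N)$$
codes. The total is at most $(1+\epsilon)l_*$ for large $K$.

Each high harmonic $n$ owns one of these codes. It places the ring $(n,0)$ there and reserves the slots $t<\min\{\ell_n,K\}$. All other slots of the $l'$ codes are *free*. The cells $(n,a)$ with $n$ high and $K\le a<\ell_n$ are *overflow* cells. By the choice of $l'$, there are at least as many free slots as overflow cells.

List the overflow cells by harmonic and then by increasing $a$. List the free slots by code and then by increasing $t$. Match the two lists in order. For each maximal run of cells $(n,a),\dots,(n,a')$ matched to slots $t,\dots,t'$ of one code, add the ring $(n,a-t)$ to that code. This ring lies inside the aperture because $a\ge K>t$.

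Each code contains at most $K$ rings, so dividing by $K$ normalizes it. Only $O(\log N)$ radii occur, which gives $O(N\log N)$ elements.

Take the frequencies to be the $k=\lceil N\rceil$ Chebyshev nodes of the band. Every derivative in $\omega$ of a coded output is bounded by $\|x\|$. The interpolation error is therefore at most $2(N/4)^k\|x\|/k!$, and the Lebesgue constant is $O(\log N)$. Hence all outputs, in all slots, are $O(\sigma)$, where
$$\sigma=\|Yx\|_\infty\log N+e^{-cN}\|x\| .$$

*Step 3: removing the interference.* The cells of low harmonics are read directly. We bound the cells of high harmonics by $O(\sigma)$ in three rounds.

1. If $\ell_n\ge K$, the code owned by $n$ contains no other ring. It reads the cells $(n,a)$ with $a<K$ directly.
2. Consider a free slot $s$ matched to an overflow cell. The owner's ring, if there is one, contributes a negligible cell. A run in this code that ends before $s$ must end at $a'=\ell_n-1$, so its ring also contributes a negligible cell. A run that starts after $s$ must start at $a=K$, so its ring contributes a cell bounded in round 1. This bounds every overflow cell.
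3. In a reserved slot, every ring other than the owner's belongs to a harmonic with $\ell_n>K$. Its contribution is negligible or was bounded in rounds 1 and 2. This bounds the remaining cells.

Thus $|F_n|\le C\sigma$ on $[\rho_n,N]$ for all low and high $n$. For high $n$, (2) extends the bound to $[0,N]$.

*Step 4: the central gap.* Let $n$ be low, and let $\mu=|F_n(\rho^*)|$ be the maximum of $|F_n|$ on $[0,\rho_n]$. With $q=\lfloor N/4\rfloor$, define
$$G(\rho)=F_n(\rho)\left(\frac{\sin((\rho-\rho^*)/q)}{(\rho-\rho^*)/q}\right)^q .$$
This entire function has exponential type at most $2$ and vanishes to order at least $|n|$ at zero. On the real line, $|F_n|$ is even and at most $\|x\|$, so
$$\|G\|_\infty\le\max\{\mu,\ C\sigma,\ 2^{-q}\|x\|\}.$$
Bernstein's inequality gives $\|G^{(i)}\|_\infty\le2^i\|G\|_\infty$. For $n\ne0$, Taylor's theorem then yields
$$\mu=|G(\rho^*)|\le\frac{(2\rho_n)^{|n|}}{|n|!}\,\|G\|_\infty\le\frac e5\,\|G\|_\infty .$$
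For $n=0$, comparison with $G(1/20)$ yields $\mu\le C\sigma+\|G\|_\infty/10$. In both cases $\mu=O(\sigma)$.

Finally,
$$\|x\|_N^2=\sum_n\int_0^N|F_n(\rho)|^2\rho\,d\rho\le CN^3\sigma^2 .$$
After decreasing $c$, this gives the stated inequality for large $N$. ∎
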